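# DISPLACING A SAMPLE SO THAT NO CONVEX SET OVERFITS IT

Claude

*Autonomous unpublished manuscript*

A sample of size $n$ from an arbitrary distribution $P$ in $R^k$, $k\ge2$, can be displaced, by a rule not depending on $P$, so that with probability at least $1-n^{-2}$ the proportion of displaced points in every measurable convex set exceeds the probability of the set by at most $r_n$. Here $r_n$ is of order $(\log n/n)^{1/k}$ for $k\ge3$, and $n^{-1/2}(\log n)^{3/2}$ for $k=2$. In the worst case the exponent $1/k$ cannot be improved by any estimator of $P$, nor by any $n$ points chosen with knowledge of $P$.

*Key words and phrases.* Empirical distribution, convex sets, one-sided uniform convergence, halfspace depth, tolerance regions, fixed points.

## 1. Introduction

A convex set chosen because it holds many sample points may hold very little probability. Eddy and Hartigan (1977) met this difficulty in estimating a density contour by the smallest convex set holding a given proportion of the sample. Such a set has about the intended content if the empirical distribution $P_n$ satisfies $P_n(C)\le P(C)+o(1)$ uniformly over convex sets $C$.

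Extending Ranga Rao (1962), they determined when $P_n\to P$ uniformly over convex sets with probability 1. It is necessary and sufficient that $P$ split into countably many components, each living on a flat and charging no relative boundary of a convex subset of that flat. Call this the *flat condition*; see also Elker, Pollard and Stute (1979). Guarantees that do not depend on $P$ have been obtained by restricting the sets. Tukey (1947) uses unions of blocks cut out by a prescribed procedure. Vapnik and Chervonenkis (1971), and Scott and Nowak (2006) for minimum volume sets, bound or penalize their complexity.

This paper leaves both the distribution and the convex sets unrestricted, and moves the observations instead. For $k\ge2$ there are points $Y_1,\dots,Y_n$, depending only on the sample, whose empirical distribution $Q_n$ has the following property. For every $P$, with probability at least $1-n^{-2}$,

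$$Q_n(C)\le P(C)+r_n\qquad\text{for all measurable convex } C, \tag{1}$$

where, for a constant $c$ depending only on $k$,

$$r_n=c\,(\log n/n)^{1/k}\quad(k\ge3),\qquad r_n=c\,n^{-1/2}(\log n)^{3/2}\quad(k=2). \tag{2}$$

The same points serve for unions of $m$ convex sets, with error $mr_n$ (Theorem 2). Every estimator of $P$ has worst-case error at least a constant times $n^{-1/k}$ in (1), and so has every distribution on $n$ points, even when $P$ is known (Theorem 3). The convergence of $Q_n$ is two-sided exactly under the flat condition. The minimum volume set computed from the $Y_j$ has asymptotically at least its nominal content for every $P$ (Theorem 4).

On the event (1), the convex hull of *any* $s$ of the displaced points has probability at least $s/n-r_n$, however these points were selected. Integrating (1) over level sets extends this to measurable losses with values in $[0,1]$ that are quasi-convex in the observation. The true risk is at most the average loss over the $Y_j$ plus $r_n$, simultaneously for all such losses.

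The closest earlier result is that of Bukh and Nivasch (2017). Strengthening the weak $\varepsilon$-net theorem of Alon, Bárány, Füredi and Kleitman (1992), they show that for a given finite point set with uniform distribution $P$, the opposite inequality $Q(C)\ge P(C)-\varepsilon$ can be met with a number of atoms depending only on $\varepsilon$ and $k$. That inequality gives no lower bound for the content of a selected set. For convex functions, moving mass outward to bound an expectation goes back to Madansky (1959). For convex sets I know of no earlier general result in the direction (1), even for known $P$ and without a rate.

The uniform distribution on a circle shows what is special about this direction. The convex hull of finitely many points of the closed disc has probability zero. So (1) forces all but a proportion $r_n$ of the $Y_j$ out of the convex hull of the support. Reweighting the sample, or taking points inside hulls of sample points as is done for weak nets, cannot succeed. The $Y_j$ will instead be found by a fixed point argument which makes the observations lie deep among them. The resulting geometric statement (Theorem 1) is sharp up to a constant.

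Two things are left open: the logarithmic factors in (2), and an efficient algorithm for the displacement.

## 2. Displacing a finite set of points

Throughout, $k\ge2$, constants $c,c_1,c_2,\dots$ depend only on $k$, and $[n]=\{1,\dots,n\}$. The family of measurable convex subsets of $R^k$ is $\mathscr C$. A *box* is a product of compact intervals.

For $y=(y_1,\dots,y_n)$ with $y_i\in R^k$, for $Z\subset[n]$ and for real $t>0$, put

$$D_t(Z;y)=\bigcap_{R\subset Z,\ |R|\le t}\operatorname{conv}\{y_i: i\in Z\setminus R\}.$$

This set is compact and convex, possibly empty, and increases with $Z$. A point belongs to it if and only if every closed halfspace containing the point contains $y_i$ for more than $t$ indices $i\in Z$. The set of pairs $(y,w)$ with $w\in D_t(Z;y)$ is closed.

The first lemma is a form of the fractional Helly theorem; Kalai (1984) has the best constant. The short proof uses the sampling argument of Clarkson (1995).

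**LEMMA 1.** *Let $K_1,K_2,\dots$ be independent, identically distributed closed convex subsets of a $(k-1)$-dimensional flat $L$, taking finitely many values, possibly including the empty set. Let $\beta=\Pr(K_1\cap\dots\cap K_k=\emptyset)$. Then some $w\in L$ has $\Pr(w\notin K_1)\le8\beta^{1/k}$.*

PROOF. If $\beta=0$, this is Helly's theorem. Otherwise let $T=\lfloor (k/e)(2\beta)^{-1/k}\rfloor$. If $T<k$ then $8\beta^{1/k}>1$, so suppose $T\ge k$. By Helly's theorem, $K_1\cap\dots\cap K_T$ is empty with probability at most $\binom Tk\beta\le(eT/k)^k\beta\le\frac12$.

Fix $o\in L$. Let $w(I)$ be the point of $\bigcap_{i\in I}K_i$ nearest to $o$, defined when the intersection is nonempty. Call $i\in[T+1]$ *essential* if $w([T+1]\setminus\{i\})$ is defined and lies outside $K_i$.

At most $k$ indices are essential. If the $T+1$ sets have no common point, some $k$ of them have none, and no other index is essential. If they have a common point, their intersection misses the open ball in $L$ with centre $o$ and radius $|w([T+1])-o|$. By Helly's theorem, the intersection of some $k-1$ of them already misses this ball. Deleting any other index leaves the nearest point unchanged.

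By symmetry, the probability that $w([T])$ is defined and lies outside $K_{T+1}$ is at most $k/(T+1)$. Since $w([T])$ is defined with probability at least $\frac12$, one of its values $w$ satisfies

$$\Pr(w\notin K_{T+1})\le \frac{2k}{T+1}\le2e(2\beta)^{1/k}\le8\beta^{1/k}.\qquad\square$$

The next lemma moves given points inward at random. The pairing of a fractional Helly theorem with linear programming duality comes from Alon and Kleitman (1992).

**LEMMA 2.** *Let $y_1,\dots,y_n$ lie in a box $B$, let $t>0$, and put $M=32\,n^{1-1/k}t^{1/k}$. There are probability distributions $\kappa_1,\dots,\kappa_n$ on $B$ such that*

$$\sum_{j\in Z}\kappa_j\big(B\setminus D_t(Z;y)\big)\le M\qquad\text{for every } Z\subset[n]. \tag{3}$$

PROOF. Write $D(Z)=D_t(Z;y)$. Let $L_j$ be the hyperplane through $y_j$ on which the last coordinate is constant. We first show that for every $S\subset[n]$,

$$\#\{j\in S: L_j\cap D(S)=\emptyset\}\le2kt. \tag{4}$$

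Order $S$ by the last coordinate of $y_j$, and let $j$ be neither among the first $\lfloor kt\rfloor$ nor among the last $\lfloor kt\rfloor$ indices. After removing from $S$ any $k$ sets of size at most $t$, there remain a point on or below $L_j$ and a point on or above $L_j$. So any $k$ of the hulls defining $D(S)$ have a common point in $L_j$. Helly's theorem in $L_j$ gives $L_j\cap D(S)\ne\emptyset$, proving (4).

Consider the game in which one player chooses $Z$, the other chooses $w\in B^n$, and the second pays the first $\#\{j\in Z:w_j\notin D(Z)\}$. Only finitely many payoff vectors occur. By the minimax theorem it suffices to find, for each random set $Z$, a $w$ with expected payoff at most $M$. The marginals of an optimal mixed strategy then satisfy (3).

Let $Z_1,Z_2,\dots$ be independent copies of $Z$. Put $K_i^j=L_j\cap D(Z_i)$ if $j\in Z_i$, and $K_i^j=L_j$ otherwise. Let $\beta_j$ be the probability that $K_1^j\cap\dots\cap K_k^j$ is empty. When it is empty, $I=\{i\le k:j\in Z_i\}$ is nonempty, and $S=\bigcap_{i\in I}Z_i$ satisfies $j\in S$ and $L_j\cap D(S)=\emptyset$. There are fewer than $2^k$ choices of $I$, so (4) gives $\sum_j\beta_j\le2^{k+1}kt$.

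Choose $w_j\in L_j$ by Lemma 1. A point outside $B$ belongs to no $D(Z)$ and may be replaced by any point of $B$. By Hölder's inequality the expected payoff is at most

$$8\sum_j\beta_j^{1/k}\le8\,n^{1-1/k}(2^{k+1}kt)^{1/k}\le M.\qquad\square$$

We now invert this operation. The inner points are prescribed, and the outer points are to be found.

**THEOREM 1.** *Let $x_1,\dots,x_n$ lie in a box $B\subset R^k$, and let $t>0$. There are $y_1,\dots,y_n\in B$ such that, for every $Z\subset[n]$,*

$$\#\{j\in Z: x_j\notin D_t(Z;y)\}\le c_1\,n^{1-1/k}t^{1/k},\qquad c_1=32(k+1)(2k+1).$$

PROOF. Let $\mathscr M$ be the set of probability distributions on $B$, which is convex and weakly compact. For $y\in B^n$, let $\Phi(y)$ be the set of $\kappa\in\mathscr M^n$ satisfying (3). It is convex, and nonempty by Lemma 2. The number $\kappa_j(D_t(Z;y))$ is the measure of a fixed closed set under $\delta_y\times\kappa_j$, so it is upper semicontinuous in $(y,\kappa_j)$. Hence $\Phi$ has closed graph.

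For $\mu\in\mathscr M$, let $\Gamma(\mu)$ be the set of points $w$ such that $\mu(H)\ge1/(k+1)$ for every closed halfspace $H$ containing $w$. This is a convex subset of $B$, and it is nonempty by the centrepoint theorem of Rado (1946). The graph of $\Gamma$ is closed. Indeed, let $w^m\in\Gamma(\mu^m)$, $w^m\to w\in H$ and $\mu^m\to\mu$. The closed $\rho$-neighbourhood $H^\rho$ contains $w^m$ for large $m$, so $\mu(H^\rho)\ge\limsup\mu^m(H^\rho)\ge1/(k+1)$. Now let $\rho\downarrow0$.

Let $\pi$ be the nearest point map onto $B$. To $(y,\kappa,w)\in B^n\times\mathscr M^n\times B^n$ assign the set of all $(y',\kappa',w')$ with

$$y_j'=\pi(y_j+x_j-w_j),\qquad\kappa'\in\Phi(y),\qquad w_j'\in\Gamma(\kappa_j)\qquad(j\in[n]).$$

This correspondence has closed graph and nonempty convex values, on a compact convex subset of a locally convex Hausdorff space. By the theorem of Fan (1952) and Glicksberg (1952), it has a fixed point $(y,\kappa,w)$.

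If $w_j\notin D_t(Z;y)$, some closed halfspace contains $w_j$ and misses $D_t(Z;y)$. Then $\kappa_j(B\setminus D_t(Z;y))\ge1/(k+1)$, and (3) gives

$$\#\{j\in Z:w_j\notin D_t(Z;y)\}\le(k+1)M\qquad\text{for every } Z. \tag{5}$$

It remains to count the $j$ with $w_j\ne x_j$. Suppose that some coordinate of $x_j$ exceeds the same coordinate of $w_j$. The equation $y_j=\pi(y_j+x_j-w_j)$ forces $y_j$ onto the face $F$ of $B$ where this coordinate is greatest. Also $w_j\notin F$, because $x_j\in B$. The opposite inequality is treated in the same way. So every $j$ with $w_j\neq x_j$ belongs to one of the $2k$ sets

$$Z_F=\{j:y_j\in F,\ w_j\notin F\}.$$

Since $D_t(Z_F;y)\subset F$, (5) gives $|Z_F|\le(k+1)M$. Thus $w_j=x_j$ with at most $2k(k+1)M$ exceptions, and the theorem follows from (5). $\square$

Deep points can be enclosed using few vertices. The link between depth and containment in a random hull, used in the next proof, is due to Hayakawa, Lyons and Oberhauser (2023).

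**LEMMA 3.** *For each $n$ and $t>0$ there is a Borel map $(x_1,\dots,x_n)\mapsto(y_1,\dots,y_n)$ with the following property. Every $Z\subset[n]$ has subsets $Z^0$ and $Z^1$ such that*

$$|Z\setminus Z^1|\le c_2\,n^{1-1/k}t^{1/k},\qquad|Z^0|\le|Z^1|/t,$$

*and $x_j\in\operatorname{conv}\{y_i:i\in Z^0\}$ for all $j\in Z^1$.*

PROOF. Apply Theorem 1 in the smallest box containing the $x_j$, with $u=8(k+1)t$ in place of $t$. Let $S\subset[n]$ have size $s>2c_1n^{1-1/k}u^{1/k}$. More than half of the $j\in S$ satisfy $x_j\in D_u(S;y)$; in particular $s>u$. Put $m=\lfloor s/(4t)\rfloor\ge1$, and let $v_1,\dots,v_{m+1}$ be points $y_i$ whose indices are independent and uniform on $S$.

Fix $x\in D_u(S;y)$. The point of $\operatorname{conv}\{v_1,\dots,v_{m+1}\}$ nearest to $x$ is a convex combination of at most $k+1$ of the $v_i$. By symmetry, adding $v_{m+1}$ to $v_1,\dots,v_m$ reduces the distance from $x$ to the hull with probability at most $(k+1)/(m+1)\le u/(2s)$.

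On the other hand, suppose $x\notin\operatorname{conv}\{v_1,\dots,v_m\}$, and let $p$ be the nearest point of this hull. The distance is reduced whenever $v_{m+1}$ falls in the halfspace $\{v:(v-x)\cdot(x-p)\ge0\}$, which has conditional probability greater than $u/s$. Therefore $x\in\operatorname{conv}\{v_1,\dots,v_m\}$ with probability at least $\frac12$.

It follows that we can choose at most $s/(4t)$ indices $i\in S$ so that the hull of these $y_i$ contains $x_j$ for at least $s/4$ indices $j\in S$. Start with $S=Z$. Put the chosen indices in $Z^0$, move the covered indices from $S$ to $Z^1$, and repeat as long as $|S|>2c_1n^{1-1/k}u^{1/k}$. This gives the stated property.

Finally, the pairs $(x,y)$ having this property, with the $y_i$ in the smallest box containing the $x_j$, form a semialgebraic set with nonempty compact sections. The lexicographically least admissible $y$ is a semialgebraic, and hence Borel, function of $x$. $\square$

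## 3. A uniform inequality over convex sets

Let $X_1,\dots,X_n$ be a random sample from $P$. Take a list of at most $V$ points, partition it into groups, and form the union of the convex hulls of the groups. Let $\mathscr U_V$ be the family of sets so obtained, including the empty set. Let $\mathscr A_V$ be the family of differences of two members of $\mathscr U_V$.

The next lemma is standard in method. It combines the symmetrization of Vapnik and Chervonenkis (1971) with a count of sign patterns, as in Kupavskii (2020). The families are Borel parametrized by Euclidean spaces, so the events concerned are universally measurable.

**LEMMA 4.** *Let $n\ge2$, $J\subset[n]$ and $0<\theta\le1$. With probability at least $1-n^{-4}$, for all integers $0\le V\le n$ and all $A\in\mathscr A_V$,*

$$\#\{j\in J:X_j\in A\}\le(1+\theta)|J|P(A)+c_3V\theta^{-1}\log n.$$

PROOF. The case $V=0$ is trivial, so fix $V\ge1$. The relation $z\in\operatorname{conv}\{v_0,\dots,v_k\}$ is semialgebraic, so it is decided by the signs of a fixed finite list of polynomials. By Carathéodory's theorem, the trace of a member of $\mathscr U_V$ on $2n$ given points is therefore determined by the partition and by the signs of $O(nV^{k+1})$ polynomials of bounded degree in $kV$ variables.

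Now $N$ polynomials of degree at most $d$ in $q$ variables, $N\ge q\ge2$, have at most $(50dN/q)^q$ sign patterns (Matoušek, 2002, Theorem 6.2.1). There are at most $(V+1)^V$ ways of choosing and partitioning a sublist of $V$ points. Since $V\le n$, the family $\mathscr A_V$ has at most $n^{c_4V}$ traces on $2n$ points.

Let $N_A$ be the count in the lemma, and $N_A'$ the same count for an independent sample $X'_1,\dots,X'_n$. Suppose that $N_A>(1+\theta)|J|P(A)+\xi$ for some $A$. A binomial variable is at most its mean plus 1 with probability at least $\frac12$. So with conditional probability at least $\frac12$,

$$N_A-(1+\theta)N'_A>\xi-2.$$

Now interchange each pair $X_j,X_j'$ independently with probability $\frac12$. For a fixed trace, the left side is a sum of independent terms. Each term $\zeta$ is either a nonpositive constant or equally likely to be $1$ and $-1-\theta$. In the second case

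$$E\,e^{\theta\zeta/3}\le e^{-\theta^2/6}\cosh(\theta/2)\le1.$$

By Markov's inequality, the supposition has probability at most $2n^{c_4V}e^{-\theta(\xi-2)/3}$. Take $\xi=c_3V\theta^{-1}\log n$ with $c_3$ large, and sum over $V$. $\square$

**THEOREM 2.** *For $k\ge2$ and $n\ge2$ there are Borel functions $Y_1,\dots,Y_n$ of the sample, not depending on $P$, whose empirical distribution $Q_n$ has the following property. For every distribution $P$ on $R^k$, with probability at least $1-n^{-2}$,*

$$Q_n(C_1\cup\dots\cup C_m)\le P(C_1\cup\dots\cup C_m)+m\,r_n$$

*for all $m\ge1$ and all $C_1,\dots,C_m\in\mathscr C$, where $r_n$ is given by* (2).

PROOF. The idea is to displace small blocks of the sample more strongly than large ones. The part of a set that takes many vertices to describe then goes uncounted by the small blocks, and this saving pays for the sampling error in the large blocks.

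Put $\lambda=c_3\log n$. Let $2^L<n\le2^{L+1}$, and for $0\le l\le L$ put

$$G_l=\{j\in[n]:2^l<j\le2^{l+1}\},\qquad t_l=32\lambda n2^{-l}.$$

Set $Y_1=X_1$. Obtain $(Y_j)_{j\in G_l}$ from $(X_j)_{j\in G_l}$ by Lemma 3 with parameter $t_l$. The number of exceptions allowed by that lemma in block $l$ is at most

$$e_l=c_2\,2^{l(1-2/k)}(32\lambda n)^{1/k}.$$

For each $l$ apply Lemma 4 twice: once with $J=G_l$ and $\theta=1$, and once with $J=\{j\in[n]:j>2^l\}$ and $\theta=2^{l-1}/n$. Since $2(L+1)\le n^2$, all the conclusions hold together with probability at least $1-n^{-2}$. Assume that they do, and let $U=C_1\cup\dots\cup C_m$.

We construct sets $\emptyset=\Pi_{-1}\subset\Pi_0\subset\dots\subset\Pi_L\subset U$. Given $\Pi_{l-1}$, split

$$\{j\in G_l:Y_j\in U,\ X_j\notin\Pi_{l-1}\}$$

into disjoint sets $Z_1,\dots,Z_m$ such that $Y_j\in C_h$ for $j\in Z_h$. Take $Z_h^0$ and $Z_h^1$ from Lemma 3, and put

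$$\Pi_l=\Pi_{l-1}\cup\bigcup_{h}\operatorname{conv}\{Y_i:i\in Z_h^0\}.$$

Then

$$\#\{j\in G_l:Y_j\in U\}\le\#\{j\in G_l:X_j\in\Pi_l\}+m\,e_l. \tag{6}$$

Write $A_l=\Pi_l\setminus\Pi_{l-1}$, $v_l=\sum_h|Z_h^0|$ and $V_l=v_0+\dots+v_l$. Thus $V_l\le n$ and $A_l\in\mathscr A_{V_l}$. Put

$$a_l=\#\{j\in G_l:X_j\in A_l\},\qquad b_l=\#\{j>2^l:X_j\in A_l\}.$$

Summing (6) over $l$, and allowing for $Y_1$, gives

$$nQ_n(U)\le1+\sum_lb_l+m\sum_le_l. \tag{7}$$

We show that $\sum b_l\le nP(U)$. Let

$$a=\sum_la_l,\qquad g=\sum_l2^lP(A_l),\qquad\Lambda=\lambda\sum_ln2^{-l}V_l.$$

The sets $Z_h^1$ of block $l$ are disjoint, and their members are counted in $a_l$. So $v_l\le a_l/t_l$, and

$$\Lambda\le2\lambda\sum_ln2^{-l}v_l\le a/16.$$

The first application of Lemma 4 gives $a_l\le2^{l+1}P(A_l)+\lambda V_l$. Hence $a\le2g+\Lambda\le2g+a/16$. It follows that $a\le4g$ and $\Lambda\le g/4$.

The second application gives

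$$b_l\le\Big(1+\frac{2^{l-1}}n\Big)(n-2^l)P(A_l)+2\lambda n2^{-l}V_l\le(n-2^{l-1})P(A_l)+2\lambda n2^{-l}V_l.$$

The $A_l$ are disjoint subsets of $U$, so

$$\sum_lb_l\le nP(U)-\tfrac12g+2\Lambda\le nP(U).$$

For $k\ge3$ the sum $\sum e_l$ is geometric, and of order $n^{1-1/k}(\log n)^{1/k}$. For $k=2$ it has $L+1$ equal terms of order $(n\log n)^{1/2}$. The theorem now follows from (7). $\square$

## 4. Lower bounds

In this section identify $R^k$ with the hyperplane $z_0+\dots+z_k=1$ in $R^{k+1}$. Let $H_i$ be the halfspace $z_i\le0$, and let $\Delta$ be the open simplex where all $z_i>0$. On $\Delta$ define

$$u_i(z)=\frac{\sqrt{z_i}}{\sqrt{z_0}+\dots+\sqrt{z_k}},\qquad 0\le i\le k.$$

These functions sum to 1, and $u=(u_0,\dots,u_k)$ is a bijection of $\Delta$ onto itself. They have the following property for $0<s<1$:

$$\text{every set } C \text{ with } \{u_i<s\}\subset C\subset\{u_i\le s\}\text{ is convex.} \tag{8}$$

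To see this, note that $u_i(z)-s$ has the sign of

$$\varphi(z)=z_i-\Big(\frac s{1-s}\Big)^2\sum_{j,l\ne i}\sqrt{z_jz_l},$$

which is convex. So (8) can fail only if $\varphi$ vanishes along a segment. Each concave term $\sqrt{z_jz_l}$ would then be affine along it, which makes the ratios $z_j/z_l$ constant for $j,l\ne i$. Together with $\varphi=0$ and $\sum z_j=1$, this reduces the segment to a point.

For an integer $T>k$, let $W_T$ be the set of $z\in\Delta$ for which all the $Tu_i(z)$ are integers. It has $\binom{T-1}k\ge((T-1)/k)^k$ points. Given real $s\ge1$, the choice $T=\lceil k(4s)^{1/k}\rceil+1$ yields

$$|W_T|\ge4s,\qquad T\le3ks^{1/k}. \tag{9}$$

Write $\|P-Q\|$ for the supremum of $|P(A)-Q(A)|$ over Borel sets $A$.

**LEMMA 5.** *If $P$ is carried by $W_T$ and $Q$ is any distribution on $R^k$, then*

$$\sup_{C\in\mathscr C}\,[Q(C)-P(C)]\ge\frac{\|P-Q\|}{(k+1)^2T}.$$

*The supremum may be restricted to a finite family depending only on $k$ and $T$.*

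PROOF. Let $A=\{z\in W_T:P\{z\}>Q\{z\}\}$, so that $\|P-Q\|=P(A)-Q(A)$. For $0\le i\le k$ and $1\le l<T$, let $C_{il}=\{z\in\Delta:u_i(z)<l/T\}$. When $i=0$, add to this set the points of $W_T\setminus A$ at which $u_0=l/T$. All these sets are convex by (8). Put

$$f=\sum_{i,l}1_{C_{il}}+kT\sum_i1_{H_i},\qquad b=kT-k-1.$$

For $z\in\Delta$, the number of pairs $(i,l)$ with $u_i(z)<l/T$ is

$$(k+1)(T-1)-\sum_i\lfloor Tu_i(z)\rfloor.$$

This equals $b$ on $W_T$, and is at least $b+1$ elsewhere in $\Delta$. Outside $\Delta$ we have $f\ge kT$. Thus $f=b$ on $A$, $f=b+1$ on $W_T\setminus A$, and $f\ge b+1$ everywhere else. Consequently

$$\int f\,dQ-\int f\,dP\ge P(A)-Q(A).$$

The function $f$ is a positive combination of indicators of convex sets, with total weight at most $(k+1)^2T$. $\square$

**THEOREM 3.** *Let $k\ge2$, $n\ge1$ and $\gamma=1/[12k(k+1)^2]$.*

(i) *For every probability distribution $\hat Q$ depending measurably on a sample of size $n$, there is a finitely supported $P$ such that*
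$$E\sup_{C\in\mathscr C}\,[\hat Q(C)-P(C)]\ge\gamma n^{-1/k}.$$

(ii) *There is a finitely supported $P$ such that every distribution $Q$ carried by at most $n$ points has*
$$\sup_{C\in\mathscr C}\,[Q(C)-P(C)]\ge\gamma n^{-1/k}.$$

(iii) *For each integer $1\le t\le n$ there are $x_1,\dots,x_n$ such that, for all $y_1,\dots,y_n\in R^k$, some $Z\subset[n]$ has*
$$\#\{j\in Z:x_j\notin D_t(Z;y)\}\ge\gamma\,n^{1-1/k}t^{1/k}.$$

PROOF. For (i) and (ii), take $T$ from (9) with $s=n$. If $P$ is uniform on $W_T$ and $Q$ is carried by at most $n$ points, then $\|P-Q\|\ge\frac34$. Lemma 5 gives (ii).

For (i), form $2n$ disjoint pairs in $W_T$. Select one point of each pair independently at random, and let $P$ be uniform on the selected points. At least $n$ pairs contain no observation. Given the sample, each point $z$ of such a pair is equally likely to have mass $0$ and mass $1/(2n)$. So the conditional expectation of $|P\{z\}-\hat Q\{z\}|$ is at least $1/(4n)$. Since $\|P-\hat Q\|\ge\frac12\sum_{z\in W_T}|P\{z\}-\hat Q\{z\}|$, we get $E\|P-\hat Q\|\ge\frac14$ on average over the selection, and hence for some $P$. Lemma 5 gives (i).

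For (iii), take $T$ from (9) with $s=n/t$. Place the $x_j$ in $W_T$, at most $t$ at each point. Given $y$, consider the index sets

$$\{j:y_j\in H_i\},\qquad\{j:y_j\in\Delta,\ u_i(y_j)<l/T=u_i(x_j)\},\qquad\{j:y_j=x_j,\ u_0(x_j)=l/T\},$$

for $0\le i\le k$ and $1\le l<T$. There are fewer than $(k+2)T$ of them. They cover $[n]$, because $u$ is injective and its coordinates sum to 1.

If $Z$ is one of these sets, then $x_j\notin D_t(Z;y)$ for every $j\in Z$. For the first two kinds, a convex set contains all the points $y_h$, $h\in Z$, and omits $x_j$. For the third kind, delete the at most $t$ indices $h\in Z$ with $y_h=x_j$. The remaining points lie in $\{u_0\le l/T\}\setminus\{x_j\}$, which is convex by (8). The largest of these sets $Z$ has at least $n/[(k+2)T]$ members, which proves (iii). $\square$

**COROLLARY.** *Let $N_k(\varepsilon)$ be the least $N$ such that every distribution $P$ on $R^k$ admits a distribution $Q$, carried by at most $N$ points, with $Q(C)\le P(C)+\varepsilon$ for all $C\in\mathscr C$. For $0<\varepsilon<\frac12$,*

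$$(\gamma/\varepsilon)^k\le N_k(\varepsilon)\le\begin{cases}c_5\,\varepsilon^{-k}\log(1/\varepsilon),&k\ge3,\\ c_5\,\varepsilon^{-2}\log^3(1/\varepsilon),&k=2.\end{cases}$$

PROOF. The lower bound is Theorem 3(ii). For the upper bound, choose $n$ with $r_n\le\varepsilon$ and take a sample for which the conclusion of Theorem 2 holds. $\square$

## 5. Uniform convergence and minimum volume sets

Now let $Q_n$ be formed from the first $n$ terms of an infinite sequence of independent observations from $P$. For $0<\alpha<1$, let $v(\alpha)$ be the infimum of the volumes of the sets $C\in\mathscr C$ with $P(C)\ge\alpha$. This function is nondecreasing, so it is continuous outside a countable set. Let $\hat C_n$ have least volume among the convex hulls of $\lceil\alpha n\rceil$ of the points $Y_1,\dots,Y_n$.

**THEOREM 4.** *Let $k\ge2$.*

(i) *If $P$ satisfies the flat condition, then $\sup_{C\in\mathscr C}|Q_n(C)-P(C)|\to0$ with probability 1. Otherwise $\sup_{C\in\mathscr C}|R(C)-P(C)|$ is bounded away from zero over all finitely supported distributions $R$.*

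(ii) *For every $P$, with probability 1, $P(\hat C_n)\ge\alpha-r_n$ for all large $n$. If $v$ is continuous at $\alpha$, the volume of $\hat C_n$ tends to $v(\alpha)$ with probability 1.*

PROOF. By the Borel–Cantelli lemma we may assume that the conclusion of Theorem 2 holds for all large $n$. If $K$ is an intersection of $m$ closed halfspaces, its complement is a union of $m$ convex sets, so

$$Q_n(K)\ge P(K)-m\,r_n. \tag{10}$$

Call $P$ *approximable* if for each $\varepsilon>0$ some finitely supported $R$ has $|R(C)-P(C)|\le\varepsilon$ on $\mathscr C$. By the theorem of Eddy and Hartigan, the flat condition implies this.

Suppose that $P$ is approximable, and take such an $R$. For $C\in\mathscr C$, the hull $K$ of the atoms of $R$ in $C$ satisfies $K\subset C$ and $P(K)\ge P(C)-2\varepsilon$. Only finitely many such $K$ occur. So (10) gives $\limsup_n\sup_C[P(C)-Q_n(C)]\le2\varepsilon$. Together with (1), this proves the first assertion of (i).

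For the second assertion we show that an approximable $P$ satisfies the flat condition. The strong law, applied to the same finitely many hulls, gives $\limsup_n\sup_C[P(C)-P_n(C)]\le2\varepsilon$ with probability 1.

To bound $P_n(C)-P(C)$, we may replace $C$ by the hull of the observations in it, and so assume it compact. Separating $C$ from each atom of $R$ outside it gives a polyhedron $K'\supset C$ with $R(K')=R(C)$. Then $P(K')\le P(C)+2\varepsilon$. The number of halfspaces defining $K'$ is at most the number of atoms of $R$, and $P_n\to P$ uniformly over such polyhedra with probability 1 (Vapnik and Chervonenkis, 1971). Thus $P_n\to P$ uniformly over $\mathscr C$ with probability 1, and the flat condition holds by the theorem of Eddy and Hartigan.

The first assertion of (ii) follows from (1), and shows that the volume of $\hat C_n$ is eventually at least $v(\alpha-r_n)$. Let $\alpha<\beta<1$ and $\varepsilon>0$. By inner regularity there is a compact convex set of probability greater than $\alpha$ and volume less than $v(\beta)+\varepsilon$. It lies in a polytope $K$ of volume less than $v(\beta)+2\varepsilon$. By (10), $Q_n(K)\ge\alpha$ for large $n$, so the volume of $\hat C_n$ is at most that of $K$. Let $\varepsilon\downarrow0$ and $\beta\downarrow\alpha$. $\square$
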